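\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\trans}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bP}{\boldsymbol{\Phi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bH}{\mathbf{H}}
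\newcommand{\bE}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Sturm--Liouville-Type Parity and Oscillation of Spline Eigenvectors\\
of Every Positive Real Degree on Equally Spaced Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the matrix of a radial kernel on equally spaced knots, projected
onto the orthogonal complement of the polynomials of degree less than $m$. Let
$0<\alpha<2m$ be real, and let the kernel be the suitably signed power
$|r|^\alpha$, with a factor $\log|r|$ when $\alpha$ is an even integer. We prove
that the positive eigenvalues are simple, that the eigenvector of the $k$th
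largest one changes sign exactly $k+m-1$ times, and that its parity is
$(-1)^{k+m-1}$. The same holds for the corresponding multiquadrics. This extends
the main theorem of Huang, Lin, Tzeng and Yuan, which is the case $\alpha=3$,
$m=2$. The proof rests on a commutator inequality and a Tur\'an-type inequality.
We also show that equal spacing cannot be dropped: if $\alpha$ is not an odd
integer and $m=\lfloor\alpha/2\rfloor+1$, the sign count for the power kernel
fails on some set of $m+4$ knots.
\end{abstract}

\noindent\textbf{Keywords:} Demmler--Reinsch basis; fractional splines;
multiquadrics; sign changes; parity of eigenvectors; Tur\'an inequality.

\section{Introduction}

The index of a Sturm--Liouville eigenfunction can be read from its graph. Each
eigenfunction has one more sign change than the preceding one, and for a
symmetric problem the eigenfunctions are even and odd in turn. When a smoothing
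basis has these two features, truncating it discards the most oscillatory
members, and keeping every second member imposes a symmetry.

Demmler and Reinsch \cite{DR75} proved the sign count for the eigenvectors of
polynomial smoothing splines of odd degree. Recently, Huang, Lin, Tzeng and Yuan
\cite{HLTY26} studied the cubic case on equally spaced knots through the
projected kernel matrix of $|r|^3$. Their main theorem gives simplicity of the
positive eigenvalues, the exact sign count, and alternating parity. Both papers
reduce the problem to an oscillatory matrix in the sense of \cite{GK02}.

Odd powers are isolated members of a continuous family. The penalty
$\int|\xi|^{\alpha+1}|\widehat f(\xi)|^2\,d\xi$ leads, for any real $\alpha>0$,
to the kernel $|r|^\alpha$ or $r^\alpha\log|r|$ of the Duchon, or fractional,
splines of degree $\alpha$ \cite{Duchon77,UB00}. These splines are in general
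not piecewise polynomials. In this article we prove that their eigenvectors on
equally spaced knots nevertheless have the Sturm--Liouville sign count and
parity. The matrices in question are the following.

\begin{definition}\label{def:Omega}
Let $m\ge1$ and $n\ge m+1$ be integers, let $x_1<\dots<x_n$, and let $\phi$ be
an even real function. Put
\[
\bOmega=\bQ\bP\bQ,\qquad \bP=[\phi(x_i-x_j)],\qquad
\bQ=\mathbf I-\bX(\bX\trans\bX)^{-1}\bX\trans,\qquad
\bX=[x_i^{\,l}]_{1\le i\le n,\ 0\le l<m}.
\]
For $\alpha>0$ and $c\ge0$, put $\phi_\alpha(0)=0$ and
\[
\phi_\alpha(r)=(-1)^{\lfloor\alpha/2\rfloor+1}
\begin{cases}|r|^\alpha,&\alpha\notin2\mathbb Z,\\
|r|^\alpha\log|r|,&\alpha\in2\mathbb Z,\end{cases}
\qquad
\phi_{\alpha,c}(r)=\phi_\alpha\bigl(\sqrt{c^2+r^2}\bigr).
\]
\end{definition}

The knots are $x_i=i$ unless we say otherwise. Our main result
(Theorem~\ref{thm:main}) applies to a convex cone of kernels that contains
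$\phi_{\alpha,c}$ whenever $0<\alpha<2m$ and $c\ge0$. It states that $\bOmega$
has $n-m$ simple positive eigenvalues, and that the eigenvector of the $k$th
largest has exactly $k+m-1$ sign changes and parity $(-1)^{k+m-1}$. With the
projection used in \cite{HLTY26}, namely $m=2$, the single exponent $3$ is thus
replaced by the whole interval $0<\alpha<4$. The thin-plate kernel $r^2\log|r|$
and the multiquadric $-\sqrt{c^2+r^2}$ are included. The parity passes to the
spline functions (Corollary~\ref{cor:spline}); we do not determine the exact
number of their zeros between the knots. Theorem~\ref{thm:unequal} shows that,
for $\phi_\alpha$ with the smallest possible $m$, the sign count fails on
suitable unequally spaced knots unless $\alpha$ is an odd integer. Hence no
argument that is valid for all knots, as that of \cite{DR75} is, can prove
Theorem~\ref{thm:main}.

Several ingredients and neighbouring results are known. Semidefiniteness and the
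nullity of $\bOmega$ are classical \cite{Duchon77,Micchelli86}, and the link
between $\bOmega$ and the Demmler--Reinsch basis is described in
\cite{HLTY26,Bach26}. For unprojected Toeplitz matrices with an integrable
monotone symbol, simplicity and alternating parity go back to Trench
\cite{Trench93}. Simplicity for the discrete fractional Laplacian and for related
operators on an interval is obtained by bracketing in \cite{Wszola26,KW26}. The
closest nonlocal oscillation theorem is that of Zhang \cite[Theorem~1.3]{Zhang26}.
He uses an explicit representation to count the zeros of the Dirichlet
eigenfunctions of $(-d^2/dx^2)^s$ on an interval for $0<s<1$. Our problem is
discrete, has natural boundary conditions, and corresponds to every
$s=(\alpha+1)/2>1/2$. Our method borrows two classical ideas: monotone functions
of position and momentum have a semidefinite commutator (see \cite{Kato91}), and
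a test function can be made by dividing out a zero, as for orthogonal polynomials
\cite[Section~3.3]{Szego75}. Oscillatory matrices enter only at the starting
point of a homotopy, where we follow the differencing argument of
\cite{DR75,HLTY26}.

\section{Preliminaries}\label{sec:prelim}

We collect the facts about sign changes that are needed, and then describe the
class of kernels.

\begin{definition}
Let $\bZ$ be the matrix that reverses the order of the coordinates. A vector
$\bv$ is \emph{even} if $\bZ\bv=\bv$ and \emph{odd} if $\bZ\bv=-\bv$. We write
$S^-(\bv)$ and $S^+(\bv)$ for the least and the greatest number of sign changes
obtainable by giving signs to the zero entries of $\bv$. If the two agree, we say
that $S(\bv)$ \emph{exists} and equals their common value.
\end{definition}

For $\bv\in\mathbb R^\ell$ let $\Delta\bv=(v_2-v_1,\dots,v_\ell-v_{\ell-1})$, and
let $\bR=\operatorname{diag}((-1)^i)$.

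\begin{lemma}\label{lem:signs}
Let $\bv\in\mathbb R^\ell$ be nonzero.
\begin{enumerate}
\item If $v_1v_\ell\ne0$, and $v_{j-1}v_{j+1}<0$ whenever $v_j=0$, then $S(\bv)$
exists.
\item If $S(\bv)$ exists, then $S(\bu)=S(\bv)$ for all $\bu$ close to $\bv$.
\item $S^-(\bv)+S^+(\bR\bv)=\ell-1$.
\item $S^-(\Delta(0,\bv,0))\ge S^-(\bv)+1$, and $S^-(\Delta\bv)\ge S^-(\bv)-1$ if
$\ell\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), the sign given to a zero entry does not affect the count. In (2), the
nonzero entries of $\bv$ keep their signs, so
$S^-(\bv)\le S^-(\bu)\le S^+(\bu)\le S^+(\bv)$. Statement (3) holds because $\bR$
interchanges adjacent pairs of equal and of opposite signs. For (4), let
$s=S^-(\bv)$ and choose $i_0<\dots<i_s$ at which $\bv$ has nonzero entries of
alternating signs. For $1\le l\le s$, some difference between the positions
$i_{l-1}$ and $i_l$ has the sign of $v_{i_l}$. This gives $s$ alternating
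differences. After padding with zeros, there is also a difference before $i_0$
with the sign of $v_{i_0}$, and one after $i_s$ with the sign of $-v_{i_s}$.
\end{proof}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative.
Nonnegative bidiagonal matrices have this property, and products preserve it by
the Cauchy--Binet formula.

\begin{theorem}[{\cite[Chapter~II, Theorems~6 and~10]{GK02}}]\label{thm:GK}
Suppose that an invertible totally nonnegative matrix has positive entries on
its first subdiagonal and superdiagonal. Then its eigenvalues are positive and
simple, and an eigenvector $\bu$ of the $k$th largest satisfies $S(\bu)=k-1$.
\end{theorem}

\begin{definition}\label{def:class}
The class $\mathcal K_m$ consists of the functions
\begin{equation}\label{eq:class}
\phi(r)=P(r^2)+\int_0^\infty\Bigl(\frac{1-r^2}{1+t^2}\Bigr)^m
\frac{2t}{t^2+r^2}\,\sigma(t)\,dt,
\end{equation}
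where $P$ is a real polynomial of degree less than $m$, and
$\sigma:(0,\infty)\to[0,\infty)$ is nondecreasing, is not identically zero, and
satisfies $\int_0^\infty t^{-1}(1+t^2)^{-m}\sigma(t)\,dt<\infty$.
\end{definition}

The first factor in the integral only serves to make it converge, since
\begin{equation}\label{eq:geom}
\Bigl(\frac{1-x}{1+t^2}\Bigr)^m\frac1{t^2+x}
=\frac1{t^2+x}-\sum_{l=0}^{m-1}\frac{(1-x)^l}{(1+t^2)^{l+1}}.
\end{equation}

\begin{proposition}\label{prop:examples}
If $0<\alpha<2m$ and $c\ge0$, then $\phi_{\alpha,c}\in\mathcal K_m$.
\end{proposition}

\begin{proof}
The function $\sigma(t)=(t^2-c^2)_+^{\alpha/2}$ meets the requirements of
Definition~\ref{def:class}. Let $F(x)$ be the integral in \eqref{eq:class} with
$r^2$ replaced by $x$. By dominated convergence, $F$ is continuous for
$\operatorname{Re}x\ge0$ and holomorphic for $\operatorname{Re}x>0$, where it may
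be differentiated under the integral sign. For $x>0$, \eqref{eq:geom} and the
substitution $s=t^2-c^2$ give
\[
(-1)^mF^{(m)}(x)=m!\int_0^\infty\frac{s^{\alpha/2}\,ds}{(s+c^2+x)^{m+1}}
=C\,(c^2+x)^{\alpha/2-m},\qquad C>0 .
\]
Now let $G(x)=\phi_\alpha(\sqrt{c^2+x})$. Direct differentiation gives
$(-1)^mG^{(m)}(x)=C'(c^2+x)^{\alpha/2-m}$. Here
$C'=\prod_{l=0}^{m-1}|\alpha/2-l|$ if $\alpha\notin2\mathbb Z$, and
$C'=\frac12(\alpha/2)!\,(m-1-\alpha/2)!$ otherwise. Thus $C'>0$, and $G-(C'/C)F$
is a polynomial of degree less than $m$ on $[0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:cpd}
Let $\phi\in\mathcal K_m$ and let the knots be arbitrary. If
$\bX\trans\bu=\mathbf0$ and $\bu\neq\mathbf0$, then
\begin{equation}\label{eq:mixture}
\bu\trans\bP\bu=\int_0^\infty\sigma(t)\sum_{i,j}
\frac{2t\,u_iu_j}{t^2+(x_i-x_j)^2}\,dt>0 .
\end{equation}
Hence $\bOmega$ is positive semidefinite, and its kernel is the column space of
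$\bX$.
\end{lemma}

\begin{proof}
For $l<m$, every monomial of $(x_i-x_j)^{2l}$ has degree less than $m$ in $x_i$
or in $x_j$. Therefore $\sum_{i,j}u_iu_j(x_i-x_j)^{2l}=0$, and the equality
follows from \eqref{eq:geom}. The double sum in \eqref{eq:mixture} equals
$\int_{\mathbb R}e^{-t|\xi|}\,|\sum_ju_je^{\ii x_j\xi}|^2\,d\xi$, which is
positive.
\end{proof}

\section{Main Theorem}\label{sec:main}

In this section $x_i=i$, and vectors are extended by zero to sequences on
$\mathbb Z$. Let $V_l$ be the space of finitely supported real sequences $\bu$
with $\sum_jj^pu_j=0$ for $0\le p<l$. Equivalently,
\[
\widehat u(\theta)=\sum_ju_je^{\ii j\theta}=O(\theta^l)\qquad(\theta\to0).
\]
Let $V_l[i,j]$ be the subspace of sequences supported in $\{i,\dots,j\}$, so that
$V_m[1,n]$ is the range of $\bQ$. The shift $(\bE\bu)_j=u_{j-1}$ preserves $V_l$.

\begin{definition}\label{def:forms}
A \emph{weight} is a positive nonincreasing function $a$ on $(0,\pi)$ with
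$\int_0^\pi a(\theta)\theta^{2m-1}d\theta<\infty$. For a weight $a$, put
\begin{align*}
\cB_a(\bu,\bv)&=\frac1\pi\int_0^\pi a(\theta)\cot\frac\theta2\;
\operatorname{Re}\bigl(\widehat u\,\overline{\widehat v}\bigr)\,d\theta
&&(\bu,\bv\in V_m),\\
\cC_a(\bu,\bv)&=\frac1\pi\int_0^\pi a(\theta)\,
\operatorname{Im}\bigl(\widehat u\,\overline{\widehat v}\bigr)\,d\theta
&&(\bu\in V_{m-1},\ \bv\in V_m).
\end{align*}
An \emph{eigenpair of $\cB_a$} consists of a number $\nu$ and a nonzero
$\bpsi\in V_m[1,n]$ such that $\cB_a(\bpsi,\bv)=\nu\,\bpsi\trans\bv$ for all
$\bv\in V_m[1,n]$.
\end{definition}

Both integrals converge absolutely, and both forms are unchanged when the two
arguments are shifted together. The form $\cB_a$ is symmetric and positive
definite, so its $n-m$ eigenvalues are positive.

\begin{proposition}\label{prop:symbol}
For every $\phi\in\mathcal K_m$ there are a weight $a$ and a constant $\gamma>0$
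such that
\[
\bu\trans\bP\bv=\gamma\,\bu\trans\bv+\cB_a(\bu,\bv)\qquad(\bu,\bv\in V_m[1,n]).
\]
\end{proposition}

\begin{proof}
We use the standard integrals
\[
\int_0^\pi\frac{\cosh t(\pi-\theta)}{\sinh\pi t}\cos j\theta\,d\theta
=\frac{t}{t^2+j^2}\quad(j\in\mathbb Z),\qquad
\int_0^\infty\frac{\sinh ty}{\sinh\pi t}\,dt=\frac12\tan\frac y2\quad(0<y<\pi).
\]
Insert the first in \eqref{eq:mixture}. The theorems of Tonelli and Parseval give
\begin{equation}\label{eq:symbol}
\bu\trans\bP\bu=\gamma\,\bu\trans\bu
+\frac1\pi\int_0^\pi a(\theta)\cot\frac\theta2\;|\widehat u|^2\,d\theta,
\end{equation}
where
\[
\gamma=2\pi\int_0^\infty\frac{\sigma(t)}{\sinh\pi t}\,dt,\qquad
a(\theta)=2\pi\tan\frac\theta2\int_0^\infty\sigma(t)\,
\frac{\cosh t(\pi-\theta)-1}{\sinh\pi t}\,dt .
\]
These quantities are finite and positive by the conditions on $\sigma$.

To prove monotonicity, write $\cosh s-1=\sinh s\,\tanh(s/2)$. Then
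\[
a(\pi-y)=\pi\int_0^\infty g_y(t)\rho_y(t)\,dt,\qquad
g_y(t)=\sigma(t)\tanh\frac{ty}2,\qquad
\rho_y(t)=\frac{2\sinh ty}{\tan(y/2)\sinh\pi t},
\]
and $\rho_y$ is a probability density. Let $0<y<y'<\pi$. Since $s\coth s$ is
strictly increasing for $s>0$, the ratio $\rho_{y'}/\rho_y$ is strictly
increasing in $t$. Hence $\rho_{y'}-\rho_y$ is negative before some point $t_0$
and positive after it. The function $g_y$ is nondecreasing and $g_{y'}\ge g_y$,
so
\[
a(\pi-y')-a(\pi-y)\ge\pi\int_0^\infty\bigl(g_y(t)-g_y(t_0)\bigr)
\bigl(\rho_{y'}(t)-\rho_y(t)\bigr)\,dt\ge0 .
\]
Thus $a$ is nonincreasing. Next take
$\widehat u=e^{\ii\theta}(1-e^{\ii\theta})^m$ in \eqref{eq:symbol}. The left side
is finite, so $a(\theta)\theta^{2m-1}$ is integrable near $0$, and $a$ is a
weight. Polarization completes the proof.
\end{proof}

The following commutator inequality is the only place where the monotonicity of
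a weight is used.

\begin{lemma}\label{lem:virial}
Let $a$ be a weight, $\bh\in V_m$ and $\xi\in\mathbb R$. If $u_j=(j-\xi)h_j$ for
all $j$, then $\bu\in V_{m-1}$ and $\cC_a(\bu,\bh)\le0$.
\end{lemma}

\begin{proof}
We have $\widehat u=-\ii\widehat h'-\xi\widehat h=O(\theta^{m-1})$. With
$U=|\widehat h|^2$, this gives
$\operatorname{Im}(\widehat u\,\overline{\widehat h})=-U'/2$. For $s>0$, the set
$\{a>s\}$ is an interval with endpoints $0$ and $\theta_s$, where $\theta_s=0$ if
the set is empty. Since $U'=O(\theta^{2m-1})$ and $U(0)=0$, Fubini's theorem
yields
\[
-2\pi\,\cC_a(\bu,\bh)=\int_0^\pi aU'\,d\theta
=\int_0^\infty U(\theta_s)\,ds\ge0 .\qedhere
\]
\end{proof}

We now attach to each eigenvector an auxiliary sequence, of which it is the
central difference.

\begin{lemma}\label{lem:z}
Let $a$ be a weight, let $(\nu,\bpsi)$ be an eigenpair of $\cB_a$, and put
$\chi_j=\sum_{i\le j}\psi_i$. Then $\mathbf0\neq\bchi\in V_{m-1}[1,n-1]$, and
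there are real numbers $z_0,\dots,z_{n+1}$ such that
\begin{align}
z_j+z_{j+1}&=2\chi_j&&(0\le j\le n),\label{eq:z1}\\
\cC_a(\bchi,\bv)&=\frac\nu2\sum_{j=0}^n(z_{j+1}-z_j)v_j&&(\bv\in V_m[0,n]).
\label{eq:z2}
\end{align}
In particular,
\begin{equation}\label{eq:z3}
z_0=-z_1,\qquad z_{n+1}=-z_n,\qquad 2\psi_j=z_{j+1}-z_{j-1}\quad(1\le j\le n).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_j\psi_j=0$, the sequence $\bchi$ is supported in $\{1,\dots,n-1\}$.
The identity $\widehat\psi=(1-e^{\ii\theta})\widehat\chi$ shows that
$\mathbf0\neq\bchi\in V_{m-1}$, and also that
$(1+e^{\ii\theta})\widehat\chi=\ii\cot(\theta/2)\,\widehat\psi$. Therefore
\begin{equation}\label{eq:cayley}
\cC_a(\bchi+\bE\bchi,\bv)=\cB_a(\bpsi,\bv)=\nu\,\bpsi\trans\bv
\qquad(\bv\in V_m[1,n]).
\end{equation}

As $\nu>0$, the linear functional $\cC_a(\bchi,\cdot)$ on $V_m[0,n]$ can be
written as $\bv\mapsto\nu\sum_{j=0}^nw_jv_j$. We are free to add to $w_j$ any
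polynomial in $j$ of degree less than $m$. For $\bv\in V_m[1,n]$, shift
invariance gives
\[
\cC_a(\bE\bchi,\bv)=\cC_a(\bchi,\bE^{-1}\bv)=\nu\sum_{j=1}^nw_{j-1}v_j .
\]
By \eqref{eq:cayley}, the vector $(w_{j-1}+w_j-\psi_j)_{j=1}^n$ is orthogonal to
$V_m[1,n]$, so it is a polynomial in $j$ of degree less than $m$. The map
$P(j)\mapsto P(j-1)+P(j)$ is a bijection on such polynomials, because it doubles
the leading coefficient. We may therefore choose the $w_j$ so that
\[
w_{j-1}+w_j=\psi_j=\chi_j-\chi_{j-1}\qquad(1\le j\le n).
\]
This says that $\chi_j-w_j=\chi_{j-1}+w_{j-1}$. Hence the definitions
$z_j=\chi_j-w_j$ and $z_{j+1}=\chi_j+w_j$, for $0\le j\le n$, are consistent.
They give \eqref{eq:z1} and \eqref{eq:z2}. Finally, \eqref{eq:z3} follows from
\eqref{eq:z1} and $\chi_0=\chi_n=0$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:pencil}
In the setting of Lemma~\ref{lem:z}, let $(A,B)\in\mathbb R^2\setminus\{(0,0)\}$
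and put $y_j=Az_j+Bz_{j+1}$ for $0\le j\le n$. If $1\le l\le n-1$ and $y_l=0$,
then $y_{l-1}y_{l+1}<0$.
\end{lemma}

\begin{proof}
Let $\bu=A\,\bE\bchi+B\bchi\in V_{m-1}[1,n]$. It is nonzero, since
$\widehat u=(Ae^{\ii\theta}+B)\widehat\chi$. By \eqref{eq:z1}, \eqref{eq:z2} and
shift invariance,
\begin{equation}\label{eq:uy}
u_j=\frac{y_{j-1}+y_j}2\quad(1\le j\le n),\qquad
\cC_a(\bu,\bv)=\frac\nu2\sum_{j=1}^n(y_j-y_{j-1})v_j\quad(\bv\in V_m[1,n]).
\end{equation}
Suppose that $y_l=0$ and $y_{l-1}y_{l+1}\ge0$. Then $u_lu_{l+1}\ge0$.

We first find $\xi\in[l,l+1]$ and $\bh\in\mathbb R^n$ with
\begin{equation}\label{eq:divide}
u_j=(j-\xi)h_j\quad(1\le j\le n),\qquad \sum_jh_j=0 .
\end{equation}
If $u_lu_{l+1}>0$, the function $\xi\mapsto\sum_ju_j/(j-\xi)$ has infinite limits
of opposite signs at the two ends of $(l,l+1)$. We take for $\xi$ one of its
zeros in that interval and put $h_j=u_j/(j-\xi)$. If $u_lu_{l+1}=0$, we take
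$\xi\in\{l,l+1\}$ with $u_\xi=0$, put $h_j=u_j/(j-\xi)$ for $j\ne\xi$, and choose
$h_\xi$ so that the sum vanishes. In this second case $y_{\xi-1}+y_\xi=0$, and
one of the two terms is $y_l$. Hence $y_{\xi-1}=y_\xi=0$.

Every polynomial $P$ of degree less than $m$ has the form
$P(j)=P(\xi)+(j-\xi)P_1(j)$ with $\deg P_1<m-1$. So \eqref{eq:divide} and
$\bu\in V_{m-1}$ imply that $\bh\in V_m[1,n]$. We may thus take $\bv=\bh$ in
\eqref{eq:uy}. If $\xi$ is an integer, the term $j=\xi$ vanishes.
Lemma~\ref{lem:virial} now gives
\begin{equation}\label{eq:negative}
\sum_{\substack{1\le j\le n\\ j\ne\xi}}\frac{y_j^2-y_{j-1}^2}{j-\xi}
=\frac4\nu\,\cC_a(\bu,\bh)\le0 .
\end{equation}

Let $j_-$ be the largest integer less than $\xi$, and $j_+$ the smallest integer
greater than $\xi$. In both cases above, $y_j=0$ for $j_-\le j\le j_+-1$.
Summation by parts on each side of $\xi$ gives
\begin{align*}
\sum_{j=1}^{j_-}\frac{y_j^2-y_{j-1}^2}{j-\xi}
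&=\frac{y_0^2}{\xi-1}+\sum_{j=1}^{j_--1}\frac{y_j^2}{(j-\xi)(j+1-\xi)}
&&\text{if }\xi>1,\\
\sum_{j=j_+}^{n}\frac{y_j^2-y_{j-1}^2}{j-\xi}
&=\frac{y_n^2}{n-\xi}+\sum_{j=j_+}^{n-1}\frac{y_j^2}{(j-\xi)(j+1-\xi)}
&&\text{if }\xi<n.
\end{align*}
If $\xi=1$, the first sum is empty and $y_0=0$. If $\xi=n$, the second is empty
and $y_n=0$. All coefficients on the right are positive, so
\eqref{eq:negative} forces $y_0=\dots=y_n=0$. Then $\bu=\mathbf0$, a
contradiction.
\end{proof}

\begin{proposition}[Tur\'an-type inequality]\label{prop:turan}
The numbers in Lemma~\ref{lem:z} satisfy
\[
\tau_j:=z_j^2-z_{j-1}z_{j+1}>0\qquad(1\le j\le n).
\]
\end{proposition}

\begin{proof}
Let $1\le l\le n-1$. Lemma~\ref{lem:pencil} with $(A,B)=(1,0)$ shows that $z_l$
and $z_{l+1}$ are not both zero. We may therefore apply it again with
$(A,B)=(z_{l+1},-z_l)$. For this choice $y_{l-1}=-\tau_l$, $y_l=0$ and
$y_{l+1}=\tau_{l+1}$, so $\tau_l\tau_{l+1}>0$. Since $n\ge2$, all the $\tau_j$
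are nonzero and have the same sign.

Suppose that they are negative. Then $z_{j-1}z_{j+1}>z_j^2\ge0$ for
$1\le j\le n$. Hence none of $z_0,\dots,z_{n+1}$ vanishes, and $|z_{j+1}/z_j|$ is
strictly increasing for $0\le j\le n$. By \eqref{eq:z3}, however, this ratio
equals $1$ both for $j=0$ and for $j=n$.
\end{proof}

\begin{corollary}\label{cor:regular}
For every weight $a$, the eigenvalues of $\cB_a$ are simple. Every eigenvector
$\bpsi$ satisfies $\psi_1\psi_n\ne0$, and $S(\bpsi)$ exists.
\end{corollary}

\begin{proof}
By \eqref{eq:z3}, $\tau_1=2z_1\psi_1$ and $\tau_n=-2z_n\psi_n$, so
$\psi_1\psi_n\neq0$. An eigenspace of dimension at least two would contain a
nonzero vector with first entry zero. Thus all eigenvalues are simple.

Suppose that $\psi_j=0$, where $2\le j\le n-1$. Then $z_{j-1}=z_{j+1}$, and
Proposition~\ref{prop:turan} at $j$ and $j\pm1$ gives
\[
z_j^2>z_{j+1}^2>z_jz_{j+2},\qquad z_j^2>z_{j-1}^2>z_jz_{j-2}.
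\]
By \eqref{eq:z3}, this means that $z_j\psi_{j+1}<0<z_j\psi_{j-1}$. Now apply
Lemma~\ref{lem:signs}(1).
\end{proof}

It remains to compute $S(\bpsi)$ for one convenient weight.

\begin{proposition}\label{prop:count}
For every weight $a$, an eigenvector $\bpsi$ of the $k$th largest eigenvalue of
$\cB_a$ satisfies $S(\bpsi)=k+m-1$.
\end{proposition}

\begin{proof}
Let
\[
a_0(\theta)=\Bigl(\bigl(2\sin\tfrac\theta2\bigr)^{-2m}-4^{-m}\Bigr)\tan\tfrac\theta2
=4^{-m}\sum_{l=1}^m\binom ml\cot^{2l-1}\tfrac\theta2 .
\]
This is a weight, and so is $a_s=(1-s)a_0+sa$ for $0\le s\le1$. The forms
$\cB_{a_s}$ depend continuously on $s$ and have simple eigenvalues by
Corollary~\ref{cor:regular}. Their $k$th eigenvector can therefore be chosen
continuously in $s$. By the same corollary and Lemma~\ref{lem:signs}(2), its
number of sign changes is locally constant, hence constant. So we may assume
that $a=a_0$.

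Put $N=n-m$, and let $\bD$ be the $n\times N$ matrix with entries
$(-1)^{i-j}\binom m{i-j}$. It acts on transforms as multiplication by
$(1-e^{\ii\theta})^m$, and its columns form a basis of $V_m[1,n]$. With
$\bT=\bD\trans\bD$, Parseval's identity gives
\[
\cB_{a_0}(\bD\bet,\bD\bet')=\bet\trans\bet'-4^{-m}\bet\trans\bT\bet' .
\]
Writing $\bpsi=\bD\bet$, we obtain $\bet=(\nu+4^{-m})\bT\bet$. Thus $\bet$
belongs to the $k$th smallest eigenvalue of $\bT$.

The matrix $|\bD|$ of absolute values is a product of $m$ nonnegative bidiagonal
matrices. Hence $\bR\bT\bR=|\bD|\trans|\bD|$ is totally nonnegative. It is
invertible, and its entries next to the diagonal equal $\binom{2m}{m+1}>0$.
Theorem~\ref{thm:GK} gives $S(\bR\bet)=N-k$, so $S^-(\bet)=k-1$ by
Lemma~\ref{lem:signs}(3). Now $\bD$ is the $m$-fold iterate of
$\bv\mapsto\Delta(0,\bv,0)$, while $(-1)^m\Delta^m\bpsi=\bD\trans\bpsi=\bT\bet$
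is a positive multiple of $\bet$. Applying each inequality of
Lemma~\ref{lem:signs}(4) $m$ times, we get
\[
S^-(\bet)+m\le S^-(\bpsi)\le S^-(\bT\bet)+m=S^-(\bet)+m .
\]
Since $S(\bpsi)$ exists, it equals $k+m-1$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge1$, $n\ge m+1$ and $x_i=i$. Let $\phi\in\mathcal K_m$; in particular,
$\phi$ may be $\phi_{\alpha,c}$ with any $0<\alpha<2m$ and $c\ge0$. Then the
following hold.
\begin{enumerate}
\item The matrix $\bOmega$ is positive semidefinite, and its kernel is the
$m$-dimensional column space of $\bX$.
\item Its positive eigenvalues are simple: $\lambda_1>\dots>\lambda_{n-m}>0$.
\item For $1\le k\le n-m$, an eigenvector $\bpsi_k$ of $\lambda_k$ has nonzero
first and last entries, and
\[
S^-(\bpsi_k)=S^+(\bpsi_k)=k+m-1 .
\]
\item The vector $\bpsi_k$ is even if $k+m-1$ is even, and odd if $k+m-1$ is odd.
\end{enumerate}
\end{theorem}

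\begin{proof}
The kernels $\phi_{\alpha,c}$ belong to $\mathcal K_m$ by
Proposition~\ref{prop:examples}.

\smallskip\noindent\textit{Statement (1).} This is Lemma~\ref{lem:cpd}.

\smallskip\noindent\textit{Statements (2) and (3).} The eigenvectors for the
positive eigenvalues lie in $V_m[1,n]$. For $\bpsi$ in this space,
$\bOmega\bpsi=\lambda\bpsi$ holds if and only if
$\bpsi\trans\bP\bv=\lambda\bpsi\trans\bv$ for all $\bv\in V_m[1,n]$. By
Proposition~\ref{prop:symbol}, this says that $(\lambda-\gamma,\bpsi)$ is an
eigenpair of $\cB_a$. The two statements follow from
Corollary~\ref{cor:regular} and Proposition~\ref{prop:count}.

\smallskip\noindent\textit{Statement (4).} The reversal $\bZ$ commutes with $\bP$
and with $\bQ$, hence with $\bOmega$. By simplicity, $\bZ\bpsi_k=\pm\bpsi_k$. By
(3), the product of the first and last entries of $\bpsi_k$ has the sign
$(-1)^{k+m-1}$, and this determines the parity.
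\end{proof}

\begin{remark}
The choice $m=2$, $\phi=\phi_3=|r|^3$ gives the main theorem of \cite{HLTY26}.
For the kernels $\phi_{\alpha,c}$, the knots may have any common spacing $h>0$.
Indeed, $\phi_{\alpha,c}(hr)-h^\alpha\phi_{\alpha,c/h}(r)$ is a polynomial in
$r^2$ of degree less than $m$, and such a polynomial does not contribute to
$\bOmega$.
\end{remark}

\section{Parity of the Spline Eigenbasis Functions}

We keep the hypotheses of Theorem~\ref{thm:main} and pass from the eigenvectors
to functions on the line, as is done for the cubic kernel in \cite{HLTY26}. Since
$\bQ(\bP\bpsi_k-\lambda_k\bpsi_k)=\mathbf0$, there is a unique polynomial $P_k$ of
degree less than $m$ for which
\[
f_{m+k}(x)=\lambda_k^{-1}\sum_{j=1}^n\psi_{k,j}\,\phi(x-j)+P_k(x)
\]
satisfies $f_{m+k}(j)=\psi_{k,j}$ for $1\le j\le n$.

\begin{corollary}\label{cor:spline}
For $1\le k\le n-m$ and $x\in\mathbb R$,
\[
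f_{m+k}(n+1-x)=(-1)^{k+m-1}f_{m+k}(x).
\]
Moreover, $f_{m+k}$ is nonzero at $1$ and at $n$, and it changes sign at least
$k+m-1$ times in $(1,n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(4) and the evenness of $\phi$, the sum in the
definition of $f_{m+k}$ has the stated symmetry. The difference of the two sides
is therefore a polynomial of degree less than $m$. It vanishes at the $n>m$
knots, so it is zero. The remaining claims follow from
Theorem~\ref{thm:main}(3).
\end{proof}

\begin{remark}
In the cubic case, \cite{HLTY26} shows that this lower bound is the exact number
of zeros. That argument uses the piecewise linearity of the second derivative. We
have not proved the corresponding statement for general $\phi\in\mathcal K_m$.
\end{remark}

\section{Oscillation on Unequally Spaced Knots}

Throughout this section, $\alpha>0$ is not an odd integer, $\phi=\phi_\alpha$,
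$q=\lfloor\alpha/2\rfloor$ and $m=q+1$. We shall place $m+1$ knots in a small
cluster at the origin, and three more at $t_i=x^{1-i}$, $i=1,2,3$, where $0<x<1$.
As the cluster shrinks, the eigenvalue problem reduces to a linear system with
the matrix $\bK=[K(t_i,t_j)]_{i,j=1}^3$, where
\begin{equation}\label{eq:K}
K(s,t)=\phi(s-t)-\sum_{l=0}^q\frac{(-s)^l\phi^{(l)}(t)+(-t)^l\phi^{(l)}(s)}{l!}.
\end{equation}

\begin{lemma}\label{lem:limit}
If $\alpha$ is not an integer, consider the system
\begin{equation}\label{eq:sys1}
\bK\bb=(t_i^{\alpha-m})_{i=1}^3 .
\end{equation}
If $\alpha=2q$, put $\bv=(t_i^q)_{i=1}^3$ and consider the system
\begin{equation}\label{eq:sys2}
\bK\bb+\mu\bv=(t_i^{q-1})_{i=1}^3,\qquad \bv\trans\bb=0
\end{equation}
in the unknowns $\bb$ and $\mu$. In either case, for all small $x$ the system is
nonsingular, and its solution satisfies $b_1b_2>0$ or $b_2b_3>0$.
\end{lemma}

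\begin{proof}
Let $K_\beta$ denote \eqref{eq:K} for the kernel $(-1)^m|r|^\beta$, where
$\beta>0$. The binomial series gives $K_\beta(s,t)=(st)^{\beta/2}k_\beta(s/t)$ for
$0<s\le t$, where $k_\beta(1)=2\binom{\beta-1}q$ and, for $0<x<1$,
\begin{equation}\label{eq:k}
k_\beta(x)=\sum_{l\ge m}(-1)^{l-m}\binom\beta lx^{l-\beta/2}
+\sum_{l=0}^q(-1)^{q-l}\binom\beta lx^{\beta/2-l}.
\end{equation}
The leading coefficients of the two sums are
\begin{equation}\label{eq:lead}
\binom\beta m=\frac\beta{2m}\,k_\beta(1),\qquad
\binom\beta q=\frac{\beta}{2(\beta-q)}\,k_\beta(1)\qquad(\beta>q).
\end{equation}

\smallskip\noindent\textit{Noninteger $\alpha$.} Here $K=K_\alpha$,
$k_\alpha(1)>0$, and $\delta=m-\alpha/2$ lies in $(0,1)\setminus\{1/2\}$. Put
$r_l=k_\alpha(x^l)/k_\alpha(1)$ and $\rho=x^{\min(\delta,1-\delta)}$. By
\eqref{eq:k} and \eqref{eq:lead}, as $x\to0$,
\[
r_1\sim C\rho,\qquad r_2\sim C\rho^2,\qquad
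C=\begin{cases}\alpha/(2m),&\delta<1/2,\\ \alpha/(2\alpha-2q),&\delta>1/2.\end{cases}
\]
Since $2q<\alpha<2m$, we have $0<C<1$. In the variables
$\tilde b_i=k_\alpha(1)t_i^{\alpha/2}b_i$, the system \eqref{eq:sys1} becomes
$[r_{|i-j|}]\tilde{\bb}=(1,x^\delta,x^{2\delta})\trans$. Its matrix tends to the
identity, and Cramer's rule gives
\[
\tilde b_1=1+o(1),\qquad \tilde b_2=x^\delta-r_1+o(\rho),\qquad
\tilde b_3=r_1^2-r_2-r_1x^\delta+x^{2\delta}+o(\rho^2).
\]
If $\delta<1/2$, then $\tilde b_2\sim(1-C)\rho$, so $b_1b_2>0$. If $\delta>1/2$,
then $x^\delta=o(\rho)$. In that case $\tilde b_2\sim-C\rho$ and
$\tilde b_3\sim(C^2-C)\rho^2$, so $b_2b_3>0$.

\smallskip\noindent\textit{Even $\alpha=2q$.} Here $q\ge1$, and $K$ is the
derivative of $K_\beta$ with respect to $\beta$ at $\beta=2q$. At that value the
nonconstant terms of \eqref{eq:k} cancel in pairs, so $k_{2q}=\binom{2q}q$ on
$(0,1]$. Differentiating \eqref{eq:k} and \eqref{eq:lead}, we find
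\[
\partial_\beta\bigl(k_\beta(x)-k_\beta(1)\bigr)\big|_{\beta=2q}
=-\frac12\binom{2q}q\Bigl(\log\frac1x+\frac1q+o(1)\Bigr)\qquad(x\to0).
\]
Consequently, for a constant $C_0$,
\[
K(t_i,t_j)=\frac12\binom{2q}q(t_it_j)^q
\bigl(\log t_i+\log t_j+C_0-\gamma_{|i-j|}\bigr),
\]
where $\gamma_0=0$ and $\gamma_l=l\log(1/x)+1/q+o(1)$ for $l=1,2$. Put
$\tilde b_i=\frac12\binom{2q}qt_i^qb_i$. The constraint in \eqref{eq:sys2} reads
$\tilde b_2=-\tilde b_1-\tilde b_3$. Divide the $i$th of the other three
equations by $t_i^q$, and subtract the second from the first and from the third.
This eliminates $\mu$ and leaves
\[
2\gamma_1\tilde b_1+(2\gamma_1-\gamma_2)\tilde b_3=1-x,\qquad
(2\gamma_1-\gamma_2)\tilde b_1+2\gamma_1\tilde b_3=x^2-x .
\]
As $x\to0$ we have $\gamma_1\to\infty$, $x\gamma_1\to0$ and
$2\gamma_1-\gamma_2\to1/q$. The system is therefore nonsingular, with
$\tilde b_1\sim1/(2\gamma_1)$ and $\tilde b_3\sim-1/(4q\gamma_1^2)$. Hence
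$\tilde b_2$ and $\tilde b_3$ are both negative.
\end{proof}

\begin{theorem}\label{thm:unequal}
Suppose that $\alpha>0$ is not an odd integer, $m=\lfloor\alpha/2\rfloor+1$ and
$\phi=\phi_\alpha$. There is a set of $n=m+4$ knots for which every eigenvector
$\bpsi$ of the smallest positive eigenvalue of $\bOmega$ has two adjacent nonzero
entries of the same sign. Thus $S^+(\bpsi)\le n-2$, whereas the count in
Theorem~\ref{thm:main}(3) would be $n-1$.
\end{theorem}

\begin{proof}
Fix $x$ as in Lemma~\ref{lem:limit}. Put $c_j=j-m/2$ for $0\le j\le m$, and take
the knots
\[
\varepsilon c_0<\dots<\varepsilon c_m<t_1<t_2<t_3 .
\]
All limits below are as $\varepsilon\downarrow0$, and
$\kappa_1,\kappa_2,\kappa_3$ denote nonzero constants that depend only on $m$.

Let $p_0,\dots,p_m$ be the orthonormal polynomials for counting measure on
$\{c_0,\dots,c_m\}$, and let $\bp_l=(p_l(c_j))_{j=0}^m$. The vector $\bp_l$ has
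parity $(-1)^l$. For fixed $t$, put
\[
\bpi(t)=\sum_{l=0}^qp_l(t/\varepsilon)\,\bp_l
=\varepsilon^{-q}\bigl(\kappa_1t^q\bp_q+O(\varepsilon)\bigr).
\]
Then $\sum_j\pi_j(t)P(\varepsilon c_j)=P(t)$ for every polynomial $P$ of degree
at most $q$. If $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors of
$\mathbb R^3$, it follows that
\[
\bd_0=(\bp_m,\mathbf0),\qquad \bd_i=(-\bpi(t_i),\mathbf e_i)\quad(i=1,2,3)
\]
form a basis of the range of $\bQ$. The vector $\bd_0$ is a unit vector
orthogonal to the other three.

Let $\bP_\varepsilon$ be the block of $\bP$ that belongs to the cluster, and let
$\lambda$ be the smallest positive eigenvalue of $\bOmega$. By
Lemma~\ref{lem:cpd} and the Rayleigh principle,
\begin{equation}\label{eq:rayleigh}
0<\lambda\le\bp_m\trans\bP_\varepsilon\bp_m .
\end{equation}
Write an eigenvector of $\lambda$ as $\bpsi=b_0\bd_0+\sum_{i=1}^3b_i\bd_i$. Its
last three entries form the vector $\bb=(b_1,b_2,b_3)\trans$. Testing the
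eigenvalue equation against $\bd_1,\bd_2,\bd_3$ gives
\begin{equation}\label{eq:Hb}
\bH\bb=-b_0\bg,\qquad H_{ij}=\bd_i\trans(\bP-\lambda\mathbf I)\bd_j,\qquad
g_i=\bd_i\trans\bP\bd_0 .
\end{equation}
Taylor expansion of $\phi(t_i-\varepsilon c_j)$ about $t_i$ yields
\begin{align}
H_{ij}&=K(t_i,t_j)+\bpi(t_i)\trans(\bP_\varepsilon-\lambda\mathbf I)\bpi(t_j)
-\lambda\,\mathbf e_i\trans\mathbf e_j+O(\varepsilon),\label{eq:H}\\
g_i&=\varepsilon^m\bigl(\kappa_2\phi^{(m)}(t_i)+O(\varepsilon)\bigr)
-\sum_{l=0}^{q-1}p_l(t_i/\varepsilon)\,\bp_l\trans\bP_\varepsilon\bp_m .
\label{eq:g}
\end{align}
The term $l=q$ is absent from \eqref{eq:g} because $\bP_\varepsilon$ commutes
with the reversal, while $\bp_q$ and $\bp_m$ have opposite parities.

\smallskip\noindent\textit{Noninteger $\alpha$.} We have
$\bP_\varepsilon=\varepsilon^\alpha\bP_1$, and $\lambda=O(\varepsilon^\alpha)$ by
\eqref{eq:rayleigh}. Since $\alpha>2q$, \eqref{eq:H} gives $\bH\to\bK$. The sum in
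\eqref{eq:g} is $O(\varepsilon^{\alpha-q+1})=o(\varepsilon^m)$, and
$\phi^{(m)}(t)$ is a nonzero multiple of $t^{\alpha-m}$. Hence $\bH$ is
invertible for small $\varepsilon$, and $\varepsilon^{-m}\bH^{-1}\bg$ tends to a
nonzero multiple of the solution of \eqref{eq:sys1}.

\smallskip\noindent\textit{Even $\alpha=2q$.} With $L=\log(1/\varepsilon)$ we have
\[
\bP_\varepsilon=\varepsilon^{2q}(\bP_1+L\bPi),\qquad
\bPi=\bigl[(-1)^q(c_i-c_j)^{2q}\bigr].
\]
By the binomial theorem and orthogonality, $\bp_l\trans\bPi\bp_{l'}$ is zero if
$l+l'>2q$, nonzero if $l+l'=2q$, and positive if $l=l'=q$. Thus
$\lambda=O(\varepsilon^{2q})$, and \eqref{eq:H} and \eqref{eq:g} become
\[
\bH=\bK_\varepsilon+\omega_\varepsilon\bv\bv\trans,\qquad
g_i=\varepsilon^mL\bigl(\kappa_3t_i^{q-1}+o(1)\bigr).
\]
Here $\bK_\varepsilon=\bK+O(\varepsilon L)$ and
$\omega_\varepsilon=\kappa_1^2\bigl(\bp_q\trans(\bP_1+L\bPi)\bp_q
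-\lambda\varepsilon^{-2q}\bigr)\to\infty$. The matrix $\bH$ is the Schur
complement of the last diagonal entry in
\[
\begin{bmatrix}\bK_\varepsilon&\bv\\ \bv\trans&-1/\omega_\varepsilon\end{bmatrix},
\]
which tends to the nonsingular matrix of \eqref{eq:sys2}. Hence $\bH$ is
invertible for small $\varepsilon$, and $(\varepsilon^mL)^{-1}\bH^{-1}\bg$ tends
to a nonzero multiple of the $\bb$-part of the solution of \eqref{eq:sys2}.

\smallskip
In both cases, for small $\varepsilon$, \eqref{eq:Hb} gives
$\bb=-b_0\bH^{-1}\bg$, and $b_0\ne0$ because $\bpsi\ne\mathbf0$.
Lemma~\ref{lem:limit} now shows that $b_1b_2>0$ or $b_2b_3>0$.
\end{proof}

\begin{remark}
For $\alpha=2m-1$, the matrix $\bOmega$ is a positive multiple of the
pseudoinverse of the penalty matrix of natural splines of degree $2m-1$. In that
case the count of $k+m-1$ sign changes holds on arbitrary knots by \cite{DR75}.
Together with Theorems~\ref{thm:main} and~\ref{thm:unequal}, this gives a
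dichotomy for $\phi_\alpha$ with $m=\lfloor\alpha/2\rfloor+1$. The count holds on
equally spaced knots for every $\alpha>0$, and it holds on all sets of knots if
and only if $\alpha$ is an odd integer.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Bach26} P.~Bach, Truly optimal low rank thin plate spline smoothing
using a truncated Demmler--Reinsch basis, arXiv:2609.30046 (2026).

\bibitem{DR75} A.~Demmler and C.~Reinsch, Oscillation matrices with spline
smoothing, \emph{Numer. Math.} 24 (1975), 375--382.

\bibitem{Duchon77} J.~Duchon, Splines minimizing rotation-invariant semi-norms in
Sobolev spaces, in \emph{Constructive Theory of Functions of Several Variables},
Lecture Notes in Math. 571, Springer, 1977, 85--100.

\bibitem{GK02} F.~R. Gantmacher and M.~G. Krein, \emph{Oscillation Matrices and
Kernels and Small Vibrations of Mechanical Systems}, revised ed., AMS Chelsea,
2002.

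\bibitem{HLTY26} S.-H. Huang, J.~C.-H. Lin, S.~Tzeng and T.-L. Yuan,
Sturm--Liouville-type parity and oscillation of a cubic spline eigenbasis,
arXiv:2608.29781 (2026).

\bibitem{Kato91} T.~Kato, Positive commutators $i[f(P),g(Q)]$,
\emph{J. Funct. Anal.} 96 (1991), 117--129.

\bibitem{KW26} M.~Kwa\'snicki and J.~Wszo{\l}a, Dirichlet--Neumann bracketing for
nonlocal operators, arXiv:2609.24892 (2026).

\bibitem{Micchelli86} C.~A. Micchelli, Interpolation of scattered data: distance
matrices and conditionally positive definite functions, \emph{Constr. Approx.} 2
(1986), 11--22.

\bibitem{Szego75} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American
Mathematical Society, 1975.

\bibitem{Trench93} W.~F. Trench, Interlacement of the even and odd spectra of
real symmetric Toeplitz matrices, \emph{Linear Algebra Appl.} 195 (1993), 59--68.

\bibitem{UB00} M.~Unser and T.~Blu, Fractional splines and wavelets,
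\emph{SIAM Rev.} 42 (2000), 43--67.

\bibitem{Wszola26} J.~Wszo{\l}a, Eigenvalues of Hermitian Toeplitz matrices with
Fisher--Hartwig symbols, arXiv:2610.01498 (2026).

\bibitem{Zhang26} C.~Zhang, Eigenvalues and eigenfunctions of the fractional
Laplacian on the interval, arXiv:2608.23457 (2026).

\end{thebibliography}

\end{document}
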